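\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ifp}{I_{\mathrm{fp}}}
\DeclareMathOperator{\dbf}{dbf}
\DeclareMathOperator{\rbf}{rbf}
\DeclareMathOperator{\lcm}{lcm}

\title[Convergence of cutting-plane schedulability tests]{Worst-case and
  smoothed convergence rates of cutting-plane tests for preemptive uniprocessor
  scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Singh reduced schedulability problems for preemptive uniprocessor FP
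  (fixed-priority) and EDF (earliest-deadline-first) systems to a common
  problem, the kernel. His cutting-plane algorithm CP-KERN solves it in
  $\bigO(N)$ iterations and $\bigO(nN)$ time, where $n$ is the number of tasks
  and $N$, which may be exponential in the input size, counts the jobs in the
  search interval $[a,b]$. We give two bounds on the number of iterations that
  do not involve $N$. If the utilization $U$ is less than one, then CP-KERN
  needs at most $5\cdot 2^n/(1-U)$ iterations, and it can be implemented in
  $\bigO(\min\{N,2^n/(1-U)\}\log n)$ time. If $U\le 1$, $0\notin[a,b]$, and the
  processor speed is uniformly random in $[1,1+\sigma]$ with $0<\sigma\le1$,
  then it needs $\bigO(n+\sigma^{-1}\Lambda\log n)$ iterations in expectation,
  where $\Lambda=\abs{\ln(b/a)}$. For $n\ge2$ both iteration bounds are tight up
  to constant factors, the second whenever $\sigma\le 1/4$ and $\Lambda\ge1$. At
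  the random speed, exact FP response-time analysis with constrained deadlines
  and exact EDF analysis thus take expected time polynomial in the input size
  and $1/\sigma$. In the same setting fixed-point iteration needs
  $\bigO(1+\sigma^{-1}\Lambda\log N)$ iterations in expectation, and the factor
  $\log N$ is necessary.

  \smallskip
  \noindent\keywordsname: hard real-time scheduling, fixed priority, earliest
  deadline first, cutting planes, convergence rate, smoothed analysis
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A preemptive uniprocessor that serves hard real-time tasks usually ranks their
jobs either by a priority attached to each task (FP, fixed priority) or by
absolute deadline (EDF, earliest deadline first). Before such a system is
deployed, a \emph{schedulability test} must establish that no deadline can be
missed. The standard exact tests are fixed-point iterations: RTA (response time
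analysis) for FP systems \citep{joseph,audsley} and QPA (quick processor-demand
analysis) for EDF systems \citep{zhang09}.

The underlying problems are hard. FP schedulability is NP-hard \citep{ekberg17},
and so is approximating a response time within a constant factor
\citep{eisenbrand}. EDF schedulability is strongly coNP-complete
\citep{ekberg15a}, and it stays coNP-complete when the utilization is bounded by
a constant less than one \citep{ekberg15b}. Nevertheless, RTA and QPA tend to
stop after a few dozen iterations in experiments.

\citet{singh} reduced both problems to one problem, \emph{the kernel}, which asks
for the first point of an interval $[a,b]$ at which a step function built from
$n$ tasks is at most its argument. He showed that fixed-point iteration for the
kernel, called FP-KERN, belongs to a family $\mathcal F$ of cutting-plane
algorithms. His main result is that another member, CP-KERN, uses the fewest
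iterations in $\mathcal F$ and runs in $\bigO((b-a)n^2/T_{\mathrm{hm}})$ time,
where $T_{\mathrm{hm}}$ is the harmonic mean of the periods $T_j$. Up to
rounding, this is $\bigO(nN)$ time and $\bigO(N)$ iterations, where
\begin{equation}\label{def:N}
  N=\sum_{j=1}^n\ceil*{\frac{b-a}{T_j}}.
\end{equation}
The result identifies the best algorithm in $\mathcal F$ but not its convergence
rate. The number $N$ can be exponential in the input size even for a fixed number
of tasks, and the same bounds hold for FP-KERN. Singh suggests that his count of
the iterations may be pessimistic.

We determine the convergence rate up to constant factors, both in the worst case
and in the sense of smoothed analysis \citep{spielman}. Let $U\le1$ be the
utilization of the instance.\footnote{Running time means the number of
  arithmetic operations, including comparisons and rounding. In asymptotic
  bounds, $\log x$ stands for $\max\{1,\ln x\}$. We read $1/(1-U)$ as $\infty$
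  when $U=1$. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.}
\begin{itemize}
\item If $U<1$, then CP-KERN needs at most $5\cdot2^n/(1-U)$ iterations, for all
  periods and all intervals. It can be implemented in
  \[
    \bigO\left(\min\left\{N,\frac{2^n}{1-U}\right\}\log n\right)
  \]
  time (Theorem~\ref{thm:worst}). The iteration bound is tight for every $n\ge2$
  and every cap on $U$ in $(0,1)$ (Theorem~\ref{thm:worst_lb}).
\item Suppose that $0\notin[a,b]$, as in the reductions from FP and EDF, and let
  $\Lambda=\abs{\ln(b/a)}$. If the processor speed is uniformly random in
  $[1,1+\sigma]$ with $0<\sigma\le1$, then CP-KERN needs
  \[
    \bigO\left(n+\frac{\Lambda\log n}{\sigma}\right)
  \]
  iterations in expectation, each taking $\bigO(n)$ time
  (Theorem~\ref{thm:smooth}). All other data may be adversarial, and $U=1$ is
  allowed. The bound is tight for all $n\ge2$, $\sigma\le1/4$, and $\Lambda\ge1$
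  (Theorem~\ref{thm:smooth_lb}).
\item In the same random setting FP-KERN needs
  $\bigO(1+\sigma^{-1}\Lambda\log N)$ iterations in expectation, and the factor
  $\log N$ is necessary even for $n=1$ (Theorem~\ref{thm:fp}). So the advantage
  of CP-KERN over FP-KERN is unbounded.
\end{itemize}
The lower bounds for CP-KERN apply to all of $\mathcal F$. They also apply to
branch-and-bound on the job-count variables with the linear relaxation at the
leaves, because such a search never has fewer leaves than CP-KERN has iterations
(Theorem~\ref{thm:branch}).

\subsection{Practical concerns: other exact tests}

Replacing $nN$ by $N\log n$ is a matter of data structures. A sweep over all jobs
with a priority queue achieves the same bound, and ordered event lists are used,
for instance, by \citet{albers05}. Our contribution lies in the bounds that do
not depend on $N$.

The parameterized complexity of the schedulability problems is studied by
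\citet{baruah22}. The hyperplanes test \citep{manabe,bini} examines at most
$2^{n-1}$ points for the $n$-th task, but it answers the yes-or-no question for
FP systems and does not solve the general kernel. Our worst-case bound has the
same base, at the price of the factor $1/(1-U)$, and it covers exact response
times, arbitrary release jitter, and EDF. \citet{deppert} compute response times
with jitter in polynomial time for harmonic periods; for general periods their
bounds grow with the magnitudes of the data. Since the kernel is an integer
program in $n+1$ variables, the recent algorithm of \citet{luo} solves it in
$2^{\bigO(n)}$ times a polynomial in the input size. That bound does not depend
on $U$, so it is better than our worst-case bound when $U$ is extremely close to
one. When $1/(1-U)$ is polynomially bounded, ours gives the explicit base $2$ in
polynomial space. None of these general bounds is polynomial, whereas our
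smoothed bound is polynomial in the input size and $1/\sigma$.

\subsection{Practical concerns: the random speed}

A random speed multiplies all execution times by one common factor. This is a
mild perturbation: it keeps every arithmetic relation among periods, deadlines,
and jitters. For CP-KERN, $\ceil{\log_2N}$ random bits are enough, and
independent noise on each execution time costs at most a factor $n+1$
(Corollary~\ref{cor:models}). The answer is exact for the perturbed system. A
verdict of schedulability remains valid on any faster processor.

Approximation schemes \citep{albers04,fisher} decide schedulability quickly
unless the speed is close to the critical speed, so a smoothed algorithm for the
yes-or-no question could be built from them. They do not yield exact response
times, and they say nothing about the convergence of RTA, QPA, or CP-KERN. We
know of no earlier smoothed analysis of these three algorithms. The general
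principle that a random perturbation makes small gaps unlikely is familiar from
\citet{beier}.

\section{System Models}\label{sec:models}

A system consists of $n$ independent preemptible sporadic tasks. Task $j$ has a
worst-case execution time (\emph{wcet}) $C_j\ge1$, a period $T_j\ge1$, a relative
deadline $D_j$, and a release jitter $J_j\ge0$, all integers. We put
$U_j=C_j/T_j$ and $\hat D_j=D_j-J_j$, and we assume that $\hat D_j\ge1$ and
$U=\sum_jU_j\le1$. On a processor of speed $v\ge1$, a job of task $j$ runs for at
most $C_j/v$ time units.

\subsection{FP schedulability}

In FP systems we assume constrained deadlines, $D_j\le T_j$, and we list the
tasks from highest to lowest priority. Let
\[
  \rbf(t)=\sum_{j\in[n]}\ceil*{\frac{t+J_j}{T_j}}C_j .
\]
\emph{Response-time analysis} of task $n$ is the problem
\begin{equation}\label{opt:fp}
  \min\{t\in(0,\hat D_n]\mid \rbf(t)\le vt\}.
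\end{equation}
The task meets its deadlines if and only if the minimum exists, and then the
minimum plus $J_n$ is its worst-case response time \citep{joseph,audsley}. The
whole system is analyzed by solving this problem for every prefix of the list.

\subsection{EDF schedulability}

In EDF systems the deadlines are arbitrary. Let
\[
  \dbf(t)=\sum_{j\in[n]}\floor*{\frac{t+T_j-\hat D_j}{T_j}}^{+}C_j .
\]
The system is unschedulable if and only if $\dbf(t)>vt$ for some positive integer
$t$ \citep{baruah90,zhang13}. With $H=\lcm_jT_j$, we have $\dbf(0)=0$, and for
$t\ge0$ we have $\dbf(t+H)\le\dbf(t)+H$ and $\dbf(t)\le Ut+T_{\max}$. Hence at
every speed $v\ge1$ it is enough to search $[1,L]$, where
\begin{equation}\label{def:L}
  L=\min\left\{H,\ceil*{\frac{T_{\max}}{1-U}}\right\}.
\end{equation}
Note that $\ln L\le\sum_j\ln T_j$ is at most the input size.

\section{Background}\label{sec:back}

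The problem and the two algorithms in this section are those of \citet{singh}.
We restate them in a form that suits our analysis.

\subsection{The kernel}

An instance consists of numbers $C_j>0$, $T_j>0$, and $\alpha_j$ for $j\in[n]$,
where $n\ge1$, together with numbers $\beta$ and $a<b$. As before,
$U_j=C_j/T_j$ and $U=\sum_jU_j\le1$. Define
\[
  x_j(t)=\ceil*{\frac{t+\alpha_j}{T_j}},\qquad
  \phi(t)=\beta+\sum_{j\in[n]}C_jx_j(t).
\]
A point $t\in\R$ is \emph{feasible} if $\phi(t)\le t$. The function $\phi$ is
nondecreasing and lower semicontinuous, so the feasible points form a closed
set. Let $t^*$ be the least feasible point in $[a,\infty)$, or $\infty$ if there
is none. The \emph{kernel} asks us to find $t^*$ or to report that $t^*>b$.

We allow real data so that the speed can vary. The instance \emph{at speed $v$}
is obtained by dividing $\beta$ and all $C_j$ by $v$. A finite $t^*$ equals $a$
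or $\phi(t^*)$, so for integral data it is an integer and our definition agrees
with Singh's.

We call the points of $T_j\Z-\alpha_j$ the \emph{releases} of task $j$. For
$s\le t$, the task has exactly $x_j(t)-x_j(s)$ releases in $[s,t)$. In particular,
the tasks together have at most $N$ releases in $[a,b)$. The first release of
task $j$ in $[t,\infty)$ is
\[
  y_j(t)=T_jx_j(t)-\alpha_j\in[t,t+T_j).
\]

\subsection{CP-KERN and FP-KERN}

The kernel is equivalent to the program IP-KERN:
\[
  \min\{t\in[a,b]\mid t\ge\beta+C\cdot x,\ \
  T_jx_j\ge t+\alpha_j\ (j\in[n]),\ \ x\ge\underline x,\ \ x\in\Z^n\},
\]
with $\underline x=x(a)$. CP-KERN repeatedly solves the relaxation that omits
integrality and the bounds on $t$, and then raises $\underline x$ by rounding up
the optimal $x$. Each raised coordinate is a \emph{cut}.

Suppose that $\underline x=x(s)$. For a given $t$, the least $x_j$ allowed in the
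relaxation is $\max\{x_j(s),(t+\alpha_j)/T_j\}$. So the relaxation has optimal
value
\[
  G(s)=\min\{t\in\R\mid\psi_s(t)\le t\},
\]
with $\min\emptyset=\infty$, where
\begin{equation}\label{def:psi}
  \psi_s(t)=\beta+\sum_{j}C_j\max\left\{x_j(s),\frac{t+\alpha_j}{T_j}\right\}
  =\phi(s)+\sum_jU_j\,(t-y_j(s))^+ .
\end{equation}
As $U\le1$, the function $t\mapsto\psi_s(t)-t$ is continuous and nonincreasing.
Thus $G(s)\le t$ if and only if $\psi_s(t)\le t$, and $\psi_s(G(s))=G(s)$ when
$G(s)$ is finite.

\begin{lem}\label{lem:G}
  The map $G$ has the following properties.
  \begin{enumerate}
  \item $G$ is nondecreasing, and $G(s)\ge\phi(s)$.
  \item If $s\le t$ and $t$ is feasible, then $G(s)\le t$.
  \item If $s\le t=G(s)<\infty$ and $R=\{j\mid x_j(t)>x_j(s)\}$, then
    \[
      \phi(t)-t=\sum_{j\in R}U_j\,(y_j(t)-t)\le\sum_{j\in R}C_j .
    \]
  \end{enumerate}
\end{lem}
\begin{proof}
  The value $\psi_s(t)$ is nondecreasing in $s$ and at least $\phi(s)$, which
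  gives (1). Let $s\le t$. The $j$-th maximum in \eqref{def:psi} equals $x_j(t)$
  if $x_j(t)=x_j(s)$, and it equals $(t+\alpha_j)/T_j$ otherwise. Therefore
  \[
    \phi(t)-\psi_s(t)=\sum_{j:\,x_j(t)>x_j(s)}U_j\,(y_j(t)-t)\ge0,
  \]
  which gives (2) and (3).
\end{proof}

If $s\le G(s)<\infty$, then rounding up turns $\underline x=x(s)$ into $x(G(s))$.
So CP-KERN computes the sequence
\[
  t_0=a,\qquad t_k=G(t_{k-1}),
\]
until it reaches a point $t_I$ that is feasible or exceeds $b$. We call $I$ the
number of \emph{iterations}.\footnote{Singh's listing detects feasibility from
  the solution of a relaxation, so it solves $I$ or $I+1$ relaxations.} By
Lemma~\ref{lem:G}, the sequence increases and never passes $t^*$.

We call $t_0,\dots,t_{I-1}$ the \emph{trial points}; they lie in $[a,b]$ and are
less than $t^*$. For $1\le k<I$, \emph{step $k$} is the interval $[t_{k-1},t_k)$,
and $R_k$ is the set of tasks that have a release in it. Let
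$K=\sum_{1\le k<I}\abs{R_k}$ be the number of cuts made before the last
iteration. Each $R_k$ is nonempty by Lemma~\ref{lem:G}(3), so
\begin{equation}\label{eq:IKN}
  I-1\le K\le N .
\end{equation}

FP-KERN has the same starting point and stopping rule but applies $\phi$ in
place of $G$. We write $\Ifp$ for its number of iterations. Lemma~\ref{lem:G}(1)
and induction show that its $k$-th point is at most $t_k$, so $\Ifp\ge I$. The
other members of $\mathcal F$ drop constraints from the relaxation, which can only
lower its value, and the same induction applies to them. This is Singh's
optimality theorem.

\section{The kernel in the worst case}\label{sec:worst}

\subsection{The cost of a cut}

We combine a heap with the median search that is standard for fractional
knapsack problems \citep{balas}.

\begin{lem}\label{lem:impl}
  CP-KERN can be implemented in $\bigO(n+\min\{nI,K\log n\})$ time. It stores
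  $\bigO(n)$ numbers, which have polynomial length if the data are rational.
\end{lem}
\begin{proof}
  At the current point $s$ we store $x(s)$, $\phi(s)$, and a binary heap of the
  tasks with keys $y_j=y_j(s)$. This takes $\bigO(n)$ time to set up. Let
  $R=\{j\mid y_j<G(s)\}$. For a set $A$ of tasks put
  \[
    p_A=\phi(s)-\sum_{j\in A}U_jy_j,\qquad q_A=1-\sum_{j\in A}U_j .
  \]
  By \eqref{def:psi}, $G(s)=p_R/q_R$ if $q_R>0$, and $G(s)=\infty$ otherwise. Only
  the tasks in $R$ need to be updated. Task $j$ lies in $R$ if and only if
  $\psi_s(y_j)>y_j$, and we have two ways to find $R$. Both start from
  $A=\emptyset$ and maintain $p_A$ and $q_A$.

  The first way looks at the least key $y$ in the heap, for which
  $\psi_s(y)-y=p_A-q_Ay$. While this is positive, we move the task from the heap
  to $A$. At the end $A=R$, and we update and reinsert these tasks. This costs
  $\bigO((1+\abs R)\log n)$.

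  The second way keeps a set $Y$ of undecided tasks, initially $[n]$. In
  $\bigO(\abs Y)$ time we find a median key $y$ of $Y$ \citep{blum} and evaluate
  \[
    \psi_s(y)-y=p_A-q_Ay+\sum_{j\in Y}U_j(y-y_j)^+ .
  \]
  If this is positive, we move the tasks with keys at most $y$ from $Y$ to $A$.
  Otherwise we delete the tasks with keys at least $y$ from $Y$. Each round
  halves $Y$, so finding $R$, updating, and rebuilding the heap cost $\bigO(n)$.

  We begin with the first way and switch to the second after $\ceil{n/\log n}$
  extractions. An iteration then costs $\bigO(\min\{n,(1+\abs R)\log n\})$. Since
  $R=R_k\ne\emptyset$ in iteration $k<I$, the time bound follows. All numbers in
  an iteration are given by formulas of size $\bigO(n)$ in the data and in the
  integral vector $x(s)$, and $x(a)\le x(s)\le x(b)$. This bounds their length.
\end{proof}

\subsection{The number of cuts}

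In this subsection $U<1$, and the tasks are numbered so that
$C_1\le\dots\le C_n$. For $0\le k\le n$, let
\[
  S_k=\sum_{j\in[k]}C_j,\qquad \varepsilon_k=1-\sum_{j\in[k]}U_j .
\]
A \emph{$k$-block} is a nonempty set of consecutive trial points on which
$x_{k+1},\dots,x_n$ are constant.

It is known that removing the ceilings locates a response time within a window
of length $S_n/\varepsilon_n$ \citep[see][Lem.~6]{deppert}, and \citet{singh}
notes that CP-KERN finds the left end of this window implicitly. The next lemma
says that it does so afresh inside every block.

\begin{lem}\label{lem:window}
  Let $Q$ be a $k$-block with $k\ge1$, and let $Q'$ be $Q$ without its first
  point. Then $Q'$ lies in an interval of length $S_k/\varepsilon_k$.
\end{lem}
\begin{proof}
  For $j>k$, let $\xi_j$ be the value of $x_j$ on $Q$. The function
  \[
    h(t)=\beta+\sum_{j>k}C_j\xi_j+\sum_{j\le k}U_j(t+\alpha_j)-t
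  \]
  is affine with slope $-\varepsilon_k$. Every $t\in Q'$ equals $G(s)$ for some
  $s\in Q$, so $h(t)\le\psi_s(t)-t=0$. Since $t$ is infeasible, we also have
  $0<\phi(t)-t\le h(t)+S_k$. Thus $h$ maps $Q'$ into $(-S_k,0]$.
\end{proof}

We now split a block at the releases of its largest tasks. Removing tasks one at
a time resembles the recursion of the hyperplanes test. To obtain the base $2$
here, we remove a group whose size depends on the wcets. For a set $Q$ of points,
let $x_j(Q)$ be the set of values of $x_j$ on $Q$, and let
\[
  W_k(Q)=1+\sum_{j\in[k]}\abs{x_j(Q)} .
\]

\begin{lem}\label{lem:block}
  Let $c_k=1+\sum_{i\in[k]}2i\,2^{-i}$. Every $k$-block $Q$ satisfies
  $W_k(Q)\le c_k2^k/\varepsilon_k$.
\end{lem}
\begin{proof}
  We use induction on $k$. If $k=0$ or $\abs Q=1$, then $W_k(Q)=1+k\le2^k$.
  Otherwise let $Q'$ be as in Lemma~\ref{lem:window}. There is a $g\in[k]$ with
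  \[
    C_{k-g+1}\ge2^{-g}S_k,
  \]
  since adding the opposite inequalities over all $g$ would give $S_k<S_k$. Put
  $m=k-g$. For $m<j\le k$ we have $S_k\le2^gC_j$, so Lemma~\ref{lem:window} gives
  \[
    \abs{x_j(Q')}-1\le\ceil*{\frac{S_k}{\varepsilon_kT_j}}
    \le1+\frac{2^gU_j}{\varepsilon_k}.
  \]
  Using $1+g\le2^g$, we get
  \[
    M\coloneqq1+\sum_{m<j\le k}\bigl(\abs{x_j(Q')}-1\bigr)
    \le1+g+2^g\,\frac{\varepsilon_m-\varepsilon_k}{\varepsilon_k}
    \le2^g\,\frac{\varepsilon_m}{\varepsilon_k}.
  \]
  Each $x_j$ is monotone, so $Q'$ is a union of at most $M$ $m$-blocks. By
  induction, each of them has $W_m\le w$, where $w=c_m2^m/\varepsilon_m\ge1$.
  Hence
  \[
    W_k(Q')=M+g+\sum_{j\in[m]}\abs{x_j(Q')}\le M+g+M(w-1)=g+Mw .
  \]
  Restoring the first point of $Q$ adds at most $k$. Therefore
  \[
    W_k(Q)\le2k+\frac{c_m2^k}{\varepsilon_k}
    \le\bigl(2k\,2^{-k}+c_{k-1}\bigr)\frac{2^k}{\varepsilon_k}
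    =\frac{c_k2^k}{\varepsilon_k}.\qedhere
  \]
\end{proof}

\begin{thm}\label{thm:worst}
  If $U<1$, then $I\le K+1\le5\cdot2^n/(1-U)$. For every $U\le1$, CP-KERN solves
  the kernel in
  \[
    \bigO\left(\min\left\{N,\frac{2^n}{1-U}\right\}\log n\right)
  \]
  running time.
\end{thm}
\begin{proof}
  We may assume that $I\ge1$. The set of all trial points is an $n$-block with
  $W_n=1+n+K$, and $c_n<5$. Apply Lemma~\ref{lem:block}, \eqref{eq:IKN}, and
  Lemma~\ref{lem:impl}, noting that $n\le\min\{N,2^n\}$.
\end{proof}

\subsection{Slow instances}

We first obtain the factor $1/(1-U)$. For $m\ge2$, the \emph{$m$-comb} is the
instance with $\beta=0$ and with $C_j=1$, $T_j=m$, and $\alpha_j=j-1$ for
$j\in[m]$. Every integer is a release of exactly one task, and
$\phi(t)=\ceil t+m-1$.

\begin{lem}\label{lem:comb}
  Consider the $m$-comb at speed $1+\delta$, where $0<\delta\le1/4$. Every
  $t<(m-1)/\delta$ is infeasible. If $a\le(m-1)/(2\delta)$ and
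  $b\ge(m-1)/\delta$, then
  \[
    I\ge\frac1{4\delta}\ln\frac{m+1}2 .
  \]
\end{lem}
\begin{proof}
  Let $\phi$, $\psi$, and $G$ refer to the instance at speed $v=1+\delta$, and put
  $z(t)=m-1-\delta t$. The first claim follows from $v(\phi(t)-t)\ge z(t)$.

  Suppose that $0<z(s)\le(m-1)/2$. Put $u=\ceil s$ and $\ell=\ceil{2z(s)}\le m-1$.
  The points $y_j(s)$ are $u,u+1,\dots,u+m-1$ in some order, so
  \[
    v\bigl(\psi_s(u+\ell)-(u+\ell)\bigr)
    =z(u+\ell)-\ell+\frac{\ell(\ell+1)}{2m}\le z(s)-\frac\ell2\le0 .
  \]
  Thus $s<G(s)\le u+\ell\le s+2(z(s)+1)$, and
  \[
    z(G(s))+1\ge(1-2\delta)(z(s)+1)\ge e^{-4\delta}(z(s)+1).
  \]
  Let $s_0=(m-1)/(2\delta)$ and $s_k=G(s_{k-1})$. By induction,
  $z(s_k)+1\ge e^{-4\delta k}(m+1)/2>1$ for all integers
  $0\le k<\ln((m+1)/2)/(4\delta)$. For these $k$, monotonicity of $G$ gives
  $t_k\le s_k<(m-1)/\delta$, so $t_k$ is a trial point.
\end{proof}

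Next we show that one task of negligible utilization can force CP-KERN to repeat
its whole run. Tasks of low utilization on ever larger time scales also appear in
the hardness proof of \citet{ekberg15b}. Call an instance \emph{regular} if its
data are rational, $U<1$, no point of $(-\infty,a]$ is feasible, and $t^*\le b$.
For such an instance $I\ge1$ and $t_I=t^*$.

\begin{lem}\label{lem:double}
  Let a regular instance take $I$ iterations. By adding one task of arbitrarily
  small utilization and changing $b$, we can obtain a regular instance that takes
  at least $2I$ iterations.
\end{lem}
\begin{proof}
  Let $r=t_{I-1}$, and let $H>t^*+1-a$ be a common integer multiple of the
  periods. Add a task with $C'=(1-U)H$, $\alpha'=-r$, and a large integral period
  $T'>t^*+H-a$. Set $b'=t^*+H$. Primes refer to the new instance. Since
  $\phi(t)=\phi(t-H)+UH$, we have
  \[
    \phi'(t)=
    \begin{cases}
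      \phi(t), & r-T'<t\le r,\\
      \phi(t-H)+H, & r<t\le b'.
    \end{cases}
  \]
  For $t\le r-T'$, removing the ceilings gives
  \[
    \phi'(t)-t\ge\beta+\sum_jU_j\alpha_j-\frac{C'r}{T'}
    -\left(1-U-\frac{C'}{T'}\right)t,
  \]
  which is positive on this whole range when $T'$ is large. So $b'$ is the least
  feasible point on the real line, and the new instance is regular.

  For $s\in[a,r]$ we have $\psi'_s(t)=\psi_s(t)+(C'/T')(t-r)^+$. Hence $t'_k=t_k$
  for $k<I$, and $t'_I\ge t^*>r$. The slope of $\psi_r$ is at most $U$, so
  $\psi_r(t^*+1)\le t^*+U$. For large $T'$ this implies
  $\psi'_r(t^*+1)\le t^*+1$, and thus $t'_I\le t^*+1<a+H$.

  For $s\in(r,b']$ and $t\le b'$ we have $\psi'_s(t)=\psi_{s-H}(t-H)+H$. Also
  $G(s-H)\le t^*$ by Lemma~\ref{lem:G}(2), so $G'(s)=G(s-H)+H$. Monotonicity now
  gives $t'_{I+k}\le t_k+H<b'$ for $0\le k<I$. Therefore $t'_0,\dots,t'_{2I-1}$
  are trial points.
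\end{proof}

\begin{thm}\label{thm:worst_lb}
  For every $n\ge2$ and $0<\gamma<1$, some kernel instance with $n$ tasks,
  integral data, and $U\le1-\gamma$ has $I\ge2^n/(80\gamma)$. Thus the worst-case
  number of iterations on such instances is $\Theta(2^n/\gamma)$.
\end{thm}
\begin{proof}
  Suppose that $\gamma\le1/8$, and choose a rational
  $\delta\in[3\gamma/2,2\gamma]$. Take the $2$-comb at speed $1+\delta$, with
  $a=0$ and $b$ a large integer. It has $1-U=\delta/(1+\delta)>\gamma$. By
  Lemma~\ref{lem:comb}, it is regular and has
  $I\ge\ln(3/2)/(8\gamma)\ge1/(20\gamma)$. Apply Lemma~\ref{lem:double} $n-2$
  times, keeping $U<1-\gamma$.

  If $\gamma>1/8$, start instead from one task with $C_1=\beta=1$,
  $\alpha_1=a=0$, and large integers $T_1$ and $b$. This instance is regular, and
  $n-1$ applications of the lemma give $I\ge2^{n-1}\ge2^n/(80\gamma)$.

  Finally, multiply all data by a common denominator. This multiplies every $t_k$
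  by the same factor and does not change $U$ or $I$.
\end{proof}

\subsection{Comparing CP-KERN and branch-and-bound}

Consider a branch-and-bound search for IP-KERN that branches on the variables
$x_j$ and closes a leaf only if its linear relaxation is infeasible or has value
at least $t^*$. Its leaves are boxes, that is, products of intervals, and they
satisfy the hypothesis of the next theorem. The proof is a fooling-set argument.

\begin{thm}\label{thm:branch}
  Let $Z_1,\dots,Z_m\subseteq\R^n$ be boxes whose union contains $x(t)$ for all
  $t\in[a,b]$. Suppose that the linear relaxation of IP-KERN has no solution
  $(t,x)$ with $t<t^*$ and $x\in Z_1\cup\dots\cup Z_m$. Then $m\ge I$.
\end{thm}
\begin{proof}
  Otherwise one box contains $x(t_k)$ and $x(t_l)$ for some $k<l<I$. Put
  $z_j=\max\{x_j(t_k),(t_{k+1}+\alpha_j)/T_j\}$. Then $x(t_k)\le z\le x(t_l)$, so
  the box contains $z$. But $(t_{k+1},z)$ satisfies the linear relaxation and
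  $t_{k+1}<t^*$, a contradiction.
\end{proof}

\section{The kernel at a random speed}\label{sec:smooth}

Fix an instance with $U\le1$ and $0\notin[a,b]$, and let
\[
  \Lambda=\int_a^b\frac{dt}{\abs t}=\abs{\ln(b/a)} .
\]
For $0<\sigma\le1$, a random speed $v\ge1$ is \emph{$\sigma$-smooth} if it has a
density bounded by $1/\sigma$. The uniform distribution on $[1,1+\sigma]$ is an
example. In this section $C_j$, $U_j$, and $\phi$ refer to the fixed instance,
while $t^*$, $t_k$, $R_k$, and $I$ refer to the instance at speed $v$.

\subsection{The margin}

The trial points depend on $v$ in a complicated way. We therefore measure
progress by a quantity whose dependence on $v$ is simple. For $t\in[a,b]$, let
\[
  d(t)=\min_{a\le s\le t}\frac{\phi(s)-vs}{\abs s},\qquad
  \Delta(t)=\abs t\,d(t).
\]
The minimum exists by lower semicontinuity. We call $\Delta(t)$ the \emph{margin}
at $t$. The function $d$ is nonincreasing, and it is positive for $t<t^*$. All
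points of $[a,b]$ have the same sign, so
\begin{equation}\label{eq:affine}
  \Delta(t)=\abs t\min_{a\le s\le t}\frac{\phi(s)}{\abs s}-vt .
\end{equation}
Hence, for fixed $t$ and $\sigma$-smooth $v$, the density of $\Delta(t)$ is at
most $1/(\sigma\abs t)$, and the density of $d(t)$ is at most $1/\sigma$.

For $1\le k<I$, define
\[
  \lambda_k=\int_{t_{k-1}}^{t_k}\frac{dt}{\abs t},\qquad
  P_k=\sum_{j\in R_k}C_j .
\]
Then $\sum_k\lambda_k\le\Lambda$. Lemma~\ref{lem:G}(3) at speed $v$ gives
\begin{equation}\label{eq:marginP}
  0<\Delta(t_k)\le\phi(t_k)-vt_k\le P_k,
\end{equation}
and the monotonicity of $d$ gives
\begin{equation}\label{eq:growth}
  0<\Delta(r)\le e^{\lambda_k}\Delta(t_{k-1}),\qquad r\in[t_{k-1},t_k].
\end{equation}

\subsection{The number of steps}

Call step $k$ \emph{light} if $2P_k\le\Delta(t_{k-1})$. Call any other step
\emph{long} if $\lambda_k>\ln2$ and \emph{heavy} if $\lambda_k\le\ln2$. There are
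at most $\Lambda/\ln2$ long steps.

A light step at least halves the margin. The margin can range over many orders of
magnitude, but the next proof shows that only $\bigO(n)$ of them matter.

\begin{lem}\label{lem:light}
  At every speed $v\ge1$ there are at most $(2n+\Lambda)/\ln2$ light steps.
\end{lem}
\begin{proof}
  Define
  \[
    X=\Bigl\{u>0\Bigm|\sum_{j:\,C_j\le u}C_j\ge\frac u2\Bigr\},\qquad
    \Psi(z)=\int_{X\cap(0,z]}\frac{du}u .
  \]
  The indicator of $X$ at $u$ is at most $(2/u)\sum_{j:\,C_j\le u}C_j$, so
  \[
    0\le\Psi(z)\le2\sum_{j\in[n]}C_j\int_{C_j}^\infty\frac{du}{u^2}=2n .
  \]
  By \eqref{eq:growth}, every step has
  $\Psi(\Delta(t_k))-\Psi(\Delta(t_{k-1}))\le\lambda_k$.

  Each task in $R_k$ has $C_j\le P_k$, so $[P_k,2P_k]\subseteq X$. If step $k$ is
  light, then by \eqref{eq:marginP} this interval lies in
  $[\Delta(t_k),\Delta(t_{k-1})]$, and the step lowers $\Psi$ by at least $\ln2$.
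  If there are $\ell$ light steps, then summing over all steps gives
  $-2n\le\Lambda-\ell\ln2$.
\end{proof}

We charge the heavy steps to releases, whose positions do not depend on $v$. Let
\[
  \chi_j(z)=
  \begin{cases}
    \min\{1,C_j/z\}, & 0<z<8T_j,\\
    0, & \text{otherwise},
  \end{cases}
\]
and let $\mathcal R_j$ be the set of releases of task $j$ in $[a,b)$. The cutoff
at $8T_j$ is what leads to $\log n$ in place of $\log N$. It is available because
\eqref{eq:marginP} counts each task once, however many releases it has in the
step.

\begin{lem}\label{lem:heavy}
  At every speed $v\ge1$, the number of heavy steps is at most
  \[
    8\sum_{j\in[n]}\sum_{r\in\mathcal R_j}\chi_j(\Delta(r)).
  \]
\end{lem}
\begin{proof}
  Let step $k$ be heavy. The tasks with $T_j\le P_k/2$ have total wcet at most
  $UP_k/2\le P_k/2$. So the tasks in $R_k$ with $T_j>P_k/2$ have total wcet at
  least $P_k/2$. For each of these, choose a release $r$ in the step. By
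  \eqref{eq:growth},
  \[
    0<\Delta(r)\le2\Delta(t_{k-1})<4P_k<8T_j .
  \]
  As $C_j\le P_k$, it follows that $\chi_j(\Delta(r))\ge C_j/(4P_k)$. The releases
  in the step thus contribute at least $1/8$ to the double sum, and different
  steps are disjoint.
\end{proof}

\begin{lem}\label{lem:charge}
  If $v$ is $\sigma$-smooth, then
  \[
    \E\sum_{j\in[n]}\sum_{r\in\mathcal R_j}\chi_j(\Delta(r))
    \le n+\frac\Lambda\sigma\ln(8en).
  \]
\end{lem}
\begin{proof}
  For $r\in\mathcal R_j$, the bound on the density of $\Delta(r)$ gives
  \begin{equation}\label{eq:one}
    \E\,\chi_j(\Delta(r))\le\frac1{\sigma\abs r}\int_0^{8T_j}\chi_j(z)\,dz
    =\frac{C_j}{\sigma\abs r}\ln\frac{8e}{U_j}.
  \end{equation}
  For the point of $\mathcal R_j$ nearest to zero, we use $\chi_j\le1$ instead.
  Any other $r\in\mathcal R_j$ has a neighbor in $\mathcal R_j$ that is closer to
  zero by $T_j$, and $T_j/\abs r$ is at most the integral of $1/\abs t$ over the
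  gap between them. These gaps are disjoint and lie in $[a,b]$. So the values
  $C_j/\abs r$ for the other releases add up to at most $U_j\Lambda$, and the
  expectation in the lemma is at most
  \[
    n+\frac\Lambda\sigma\sum_{j\in[n]}U_j\ln\frac{8e}{U_j}.
  \]
  The map $u\mapsto u\ln(8e/u)$ is concave and increasing on $(0,1]$. Since
  $U\le1$, Jensen's inequality bounds the last sum by $\ln(8en)$.
\end{proof}

\begin{thm}\label{thm:smooth}
  Let a kernel instance have $U\le1$ and $0\notin[a,b]$, and let $v$ be a
  $\sigma$-smooth speed. At speed $v$, CP-KERN satisfies
  \[
    \E\,I\le12n+\frac{9\Lambda}\sigma\ln(22n),
  \]
  and its expected running time is $\bigO(n^2+\sigma^{-1}\Lambda\,n\log n)$.
\end{thm}
\begin{proof}
  $I$ exceeds the number of steps by at most one. Adding the bounds for long,
  light, and heavy steps gives
  \[
    \E\,I\le1+\frac{2n+2\Lambda}{\ln2}+8n+\frac{8\Lambda}\sigma\ln(8en).
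  \]
  Now use $2/\ln2<3<\ln22$, $8e<22$, and $\sigma\le1$. The running time follows
  from Lemma~\ref{lem:impl}.
\end{proof}

The result extends to two other perturbation models. In the first, rational data
stay rational when $\sigma$ is rational.

\begin{cor}\label{cor:models}
  Let $U\le1$, $0\notin[a,b]$, and $0<\sigma\le1$.
  \begin{enumerate}
  \item If $v$ is uniform on $\{1+i\sigma/M\mid i=0,\dots,M-1\}$ for an integer
    $M\ge N$, then $\E\,I\le8+12n+9\sigma^{-1}\Lambda\ln(22n)$.
  \item If $\beta,C_1,\dots,C_n$ are multiplied by
    $e^{-\xi_0},e^{-\xi_1},\dots,e^{-\xi_n}$, where the $\xi_j$ are independent
    and uniform on $[0,\sigma]$, then
    $\E\,I\le12n+9(n+1)\sigma^{-1}\Lambda\ln(22n)$.
  \end{enumerate}
\end{cor}
\begin{proof}
  (1) By \eqref{eq:affine}, $\Delta(r)$ is uniform on $M$ points with spacing
  $h=\sigma\abs r/M$. The function $\chi_j$ vanishes on $(-\infty,0]$, and on
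  $(0,\infty)$ it is nonincreasing and at most one. Its sum over these points is
  therefore at most $1+h^{-1}\int\chi_j$. So \eqref{eq:one} holds with an
  additional term $1/M$, which adds at most $8N/M\le8$ to the final bound.

  (2) Let $\xi=\min_j\xi_j$, and condition on all differences $\xi_j-\xi$. Then
  $\xi$ is uniform on $[0,\ell]$, where $\ell=\sigma-\max_j(\xi_j-\xi)$. The
  perturbed instance is now a fixed instance of utilization at most one, taken at
  the $\ell$-smooth speed $e^\xi$. So Theorem~\ref{thm:smooth} applies with $\ell$
  in place of $\sigma$. From the distribution of the range of $n+1$ uniform
  variables, $\ell/\sigma$ has density $n(n+1)z(1-z)^{n-1}$ on $[0,1]$. Hence
  $\E(1/\ell)=(n+1)/\sigma$.
\end{proof}

\subsection{Slow instances at a random speed}

Both terms in Theorem~\ref{thm:smooth} are needed.

\begin{thm}\label{thm:smooth_lb}
  Let $n\ge2$, $0<\sigma\le1/4$, and $\Lambda\ge1$, and let $v$ be uniform on
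  $[1,1+\sigma]$. Some kernel instance with $n$ tasks, $a>0$, and
  $b=ae^\Lambda$ has
  \[
    \E\,I=\Omega\left(n+\frac{\Lambda\log n}\sigma\right).
  \]
\end{thm}
\begin{proof}
  We give one instance for each term; the slower of the two proves the theorem.

  Take the $m$-comb with $a=(m-1)/(2\sigma)$ and $b=ae^\Lambda$.
  Lemma~\ref{lem:comb} applies whenever $\delta=v-1$ lies in
  $[2\sigma e^{-\Lambda},\sigma]$. Integrating over this range gives
  \begin{equation}\label{eq:comb}
    \E\,I\ge\frac{\Lambda-\ln2}{4\sigma}\ln\frac{m+1}2 .
  \end{equation}
  For $m=n$ this is $\Omega(\sigma^{-1}\Lambda\log n)$.

  For the other term, let $p_i=(15n)^{1-i}/4$. Give tasks $2i-1$ and $2i$ the
  period $p_i$, with $\alpha_{2i-1}=0$ and $\alpha_{2i}=-p_i/2$, and keep the
  first $n$ tasks. Let every $U_j$ be $1/(6n)$, and let $\beta=1$, $a=1/2$, and
  $b=e^\Lambda/2$. Then $\phi(5/4)\le1+U\cdot(5/4+p_1)=5/4$, so $t^*\le5/4<b$ at
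  every speed $v\ge1$. We claim that for $1\le v\le5/4$ and $0\le i\le n/2$,
  \[
    \phi(t_i)/v-t_i\ge p_{i+1}.
  \]
  For $i=0$, the left side is at least $4/5-1/2>p_1$. If the claim holds for
  $i-1$, then $t_i\ge t_{i-1}+p_i$ by Lemma~\ref{lem:G}(1). So tasks $2i-1$ and
  $2i$ both have a release in $[t_{i-1},t_i)$. One of them has
  $y_j(t_i)-t_i\ge p_i/2$, and Lemma~\ref{lem:G}(3) gives
  $\phi(t_i)/v-t_i\ge p_i/(12nv)\ge p_{i+1}$. This proves the claim. All these
  $t_i$ are trial points, so $I>n/2$ at every speed in $[1,1+\sigma]$.
\end{proof}

\subsection{Comparing FP-KERN and CP-KERN}

The margin also controls fixed-point iteration. Here the magnitudes of the data
cannot be removed from the bound. Recall that FP-KERN starts at $a$.

\begin{thm}\label{thm:fp}
  Let $U\le1$ and $0\notin[a,b]$, and let $v$ be a $\sigma$-smooth speed with
  values in $[1,2]$. Then
  \[
    \E\,\Ifp\le2+\frac{3\Lambda}\sigma(2+\ln N).
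  \]
  Conversely, let $\sigma\le1/4$ and $\Lambda\ge1$, and let $v$ be uniform on
  $[1,1+\sigma]$. There are instances with $n=1$, this value of $\Lambda$, and
  arbitrarily large $N$ for which $\E\,\Ifp=\Omega(\sigma^{-1}\Lambda\log N)$,
  whereas $\E\,I=\bigO(\sigma^{-1}\Lambda)$.
\end{thm}
\begin{proof}
  For the upper bound, let $t_k$ and $\lambda_k$ refer to the run of FP-KERN at
  speed $v$. Put $\theta=\sigma/N$. Consider a step $[t_{k-1},t_k)$ with
  $1\le k<\Ifp$, and write $\delta=d(t_{k-1})$. On this step $0<d(t)\le\delta$.

  Suppose that $\delta<\theta$. Since $\phi(t_k)>vt_k=\phi(t_{k-1})$, the step
  contains a release $r$, and $0<d(r)<\theta$. A fixed release has this property
  with probability at most $\theta/\sigma=1/N$. So the expected number of such
  steps is at most one.

  Suppose that $\delta\ge\theta$. The step has length
  $(\phi(t_{k-1})-vt_{k-1})/v\ge\abs{t_{k-1}}\delta/2$, so
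  \[
    \lambda_k\ge\ln(1+\delta/2)\ge\min\{\delta,\sigma\}/3 .
  \]
  Define $f(z)=1/\max\{\theta,\min\{z,\sigma\}\}$ for $z>0$, and $f(z)=0$ for
  $z\le0$. On the step, $f(d(t))\ge1/\min\{\delta,\sigma\}$. Hence the number of
  such steps is at most $3\int_a^bf(d(t))\,dt/\abs t$. For each fixed $t$,
  \[
    \E\,f(d(t))\le\frac1\sigma\int_0^\sigma\frac{dz}{\max\{\theta,z\}}+\frac1\sigma
    =\frac{2+\ln N}\sigma .
  \]
  Integrating over $t$ and adding one for the last iteration gives the upper
  bound.

  For the converse, take one task with $C_1=T_1=1$ and $\alpha_1=0$. For an
  integer $m\ge e^\Lambda/\sigma$, let $\beta=m-1$, $a=(m-1)/(2\sigma)$, and
  $b=ae^\Lambda$. This instance has the same function $\phi$ as the $m$-comb, so
  FP-KERN behaves identically on the two. On the comb we have $\Ifp\ge I$, so
  $\E\,\Ifp$ is at least the right side of \eqref{eq:comb}. The one-task instance
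  has $m\le N\le m^2$, which gives the lower bound. Theorem~\ref{thm:smooth} with
  $n=1$ gives the bound on $\E\,I$.
\end{proof}

\section{Implications for FP and EDF schedulability}\label{sec:impl}

We apply Singh's reductions to the systems of Section~\ref{sec:models}, which
have $U\le1$ and arbitrary release jitter. In the FP case we also shorten the
interval, so that for bounded utilization the expected running time depends only
on $n$ and $\sigma$.

\begin{thm}\label{thm:app_fp}
  Consider response-time analysis \eqref{opt:fp} for a constrained-deadline FP
  system. At speed one, if $U<1$, CP-KERN solves it in $\bigO(2^n\log n/(1-U))$
  time. At a $\sigma$-smooth speed in $[1,2]$, if $U\le1$, CP-KERN solves it in
  expected time
  \[
    \bigO\left(n^2+\frac{n\log n}\sigma\,
      \log\min\left\{D_n,\frac1{1-U}\right\}\right).
  \]
\end{thm}
\begin{proof}
  Let $S=\sum_jC_j(1+J_j/T_j)\ge1$. For $t>0$, the $j$-th ceiling in $\rbf(t)$ is
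  at least $\max\{1,J_j/T_j\}$, so
  \[
    S/2\le\rbf(t)\le S+Ut .
  \]
  For $1\le v\le2$, every solution $t>0$ of $\rbf(t)\le vt$ is therefore at least
  $S/4$, and $S/(1-U)$ is a solution if $U<1$. So \eqref{opt:fp} is the kernel at
  speed $v$ with $\alpha=J$, $\beta=0$, $a=S/4$, and
  $b=\min\{\hat D_n,S/(1-U)\}$. If $b\le a$, at most one point needs to be
  checked. Otherwise $b/a\le4\min\{D_n,1/(1-U)\}$, and Theorems~\ref{thm:worst}
  and~\ref{thm:smooth} apply.
\end{proof}

\begin{thm}\label{thm:app_edf}
  Consider schedulability of an arbitrary-deadline EDF system. At speed one, if
  $U<1$, it can be decided with CP-KERN in $\bigO(2^n\log n/(1-U))$ time. At a
  $\sigma$-smooth speed, if $U\le1$, it can be decided in expected time
  \[
    \bigO\left(n^3+\frac{n\log n}\sigma\log L\right),
  \]
  with $L$ as in \eqref{def:L}. For constrained deadlines, $n^3$ can be replaced
  by $n^2$.
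\end{thm}
\begin{proof}
  We may assume that $L>1$. Cut $[1,L]$ at the points $\hat D_j-T_j$ in its
  interior. This gives at most $n+1$ closed intervals, and only one for
  constrained deadlines. For such an interval $[l,u]$, let
  $A=\{j\mid\hat D_j-T_j\le l\}$. Tasks outside $A$ contribute nothing to $\dbf$
  on $[l,u]$, so we skip the interval if $A$ is empty. Otherwise form the kernel
  instance on the tasks of $A$ with $\alpha_j=\hat D_j-T_j$ and $[a,b]=[-u,-l]$.
  It satisfies
  \[
    \phi(-t)=\beta-\dbf(t),\qquad t\in[l,u].
  \]

  At speed one, take $\beta=1$. The instance has a feasible point in $[a,b]$ if
  and only if $\dbf(t)>t$ for some integer $t\in[l,u]$. The sets $A$ for
  different intervals have different sizes, so the bounds of
  Theorem~\ref{thm:worst} add up to $\bigO(2^n\log n/(1-U))$.

  At a random speed, take $\beta=0$. Then $-t$ is feasible if and only if
  $\dbf(t)\ge vt$. With probability one $v$ is irrational, and then this
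  inequality implies $\dbf(\floor t)=\dbf(t)>v\floor t$. So the system is
  unschedulable exactly when one of the instances has a feasible point in its
  interval. The values of $\Lambda$ add up to at most $\ln L$, and
  Theorem~\ref{thm:smooth} gives the bound.
\end{proof}

\section{Conclusion}\label{sec:conc}

For $n\ge2$ tasks and a utilization cap $U<1$, the best algorithm in Singh's
family needs $\Theta(2^n/(1-U))$ iterations in the worst case. This slow behavior
is fragile. When the search interval avoids zero, a $\sigma$-smooth speed brings
the expected number of iterations down to $\bigO(n+\sigma^{-1}\Lambda\log n)$,
even at full utilization. Fixed-point iteration also becomes polynomial, which
offers an explanation for the short runs of RTA and QPA seen in experiments. We
have not measured the implementation of Lemma~\ref{lem:impl}, and we have not
tried to optimize the constants.

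Our lower bounds concern the kernel and specific classes of algorithms. They show
that a better worst-case base than $2$ requires something beyond rounding cuts or
branching on single variables $x_j$, for example cuts that involve several tasks.
We also do not know whether the factor $n+1$ in Corollary~\ref{cor:models}(2) is
necessary.

\end{document}
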